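# THE LIST SPECTRUM FROM FORBIDDEN WORDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much theory is needed to show that minimal list sizes multiply? Let $K(\mathcal H)$ be the smallest list size with which $\mathcal H$ is PAC learnable, and suppose $M=\prod_jK(\mathcal H_j)$ is finite. Dewasurendra proved that the minimax error of $L$-list learners for the product class tends to $(1-L/M)_+$, with bounds at every sample size. That proof combines the list-DS characterization of learnability with an analysis of posterior order statistics.

We give a short proof that uses neither. Its only outside ingredient is the finite Ramsey theorem. We show that a class with $K(\mathcal H)=k$ contains arbitrarily large full cubes with $k$ labels per point, since otherwise a forbidden word tells a $k$-list learner which label to delete. Cubes multiply, so on an unseen point the product learner must guess among $M$ equally likely labels. This also strengthens the theorem: the error is at least $1-L/M$ at every sample size.

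## 1 INTRODUCTION

A list learner may propose several labels for a test point, and it succeeds when one of them is right. Lists for separate tasks can be combined by taking all tuples, which gives $K(\mathcal H_1\otimes\mathcal H_2)\le K(\mathcal H_1)K(\mathcal H_2)$. Hanneke et al. (2024b) asked for the exact value.

Dewasurendra (2026) showed that equality holds and found the limiting error for every list size. Write $\mathfrak R_k(n;\mathcal H)$ for the minimax expected error of $k$-list learners with $n$ examples, and let $k_j=K(\mathcal H_j)$ and $M=\prod_jk_j$. The hard part of that theorem is the bound

$$\mathfrak R_L\Big(n;\bigotimes_j\mathcal H_j\Big)\ge(M-L)\prod_j\Big(\frac1{k_j}-\mathfrak R_{k_j}(n;\mathcal H_j)\Big)_+\qquad(L<M).\tag{1}$$

Its proof obtains pseudo-cubes from the characterization of Charikar & Pabbaraju (2023). It then subtracts two Bayes risks to estimate the $k_j$-th largest posterior probability, and multiplies these estimates over a grid of labels. The first step needs the difficult direction of the characterization, which was proved using a list Sauer lemma, shifting, one-inclusion graphs, compactness, and sample compression.

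All of this can be avoided because $K(\mathcal H)=k$ says more than that $k-1$ labels fail. It also supplies a learner that leaves only $k$ candidates at each point. If the class contains no large full cube, then on any $d$ points, for some fixed $d$, one pattern of candidates is impossible. Ramsey's theorem groups most of a sample into blocks within which the impossible pattern is always the same word $w$. In a block, delete candidate $w_1$ until this is a mistake, then $w_2$, and so on. There cannot be $d$ mistakes, because they would spell $w$. So $k-1$ labels would suffice.

Each factor therefore contains large full cubes. The usual no-free-lunch calculation on their product gives

$$\mathfrak R_L\Big(n;\bigotimes_j\mathcal H_j\Big)\ge1-\frac LM=(M-L)\prod_j\frac1{k_j},\tag{2}$$

which implies (1).

**Contributions.**

1. We prove the whole spectrum theorem, for arbitrary label spaces, without invoking any theorem of learning theory.
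2. We replace (1) by (2), which has no learning-curve terms and equals the limiting risk.

## 2 Setting

We work in the model of Dewasurendra (2026). Domains and classes $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ are nonempty. Given a labeled sample $S$, a randomized $k$-list learner $A$ assigns to each point $x$ a set $A(S)(x)$ of at most $k$ labels. Put

$$\mathfrak R_k(n;\mathcal H)=\inf_A\ \sup_{D}\ \sup_{h\in\mathcal H}\ \mathbb P\{h(X)\notin A(S)(X)\},$$

where $S$ consists of $n$ independent points from $D$ labeled by $h$, and $X\sim D$ is a fresh point. Thus $\mathfrak R_0=1$. The risk is nonincreasing in $n$, since examples can be ignored. The list number $K(\mathcal H)$ is the least $k\ge1$ with $\mathfrak R_k(n;\mathcal H)\to0$, or infinity if there is none.

We follow the customary convention that predictors computed from the trace of $\mathcal H$ on the sample and test point are treated as measurable. The earlier proof relies on the same convention through the learner of Charikar & Pabbaraju (2023). On countable spaces it holds automatically.

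The product $\bigotimes_{j=1}^r\mathcal H_j$ consists of the maps $(x_1,\dots,x_r)\mapsto(h_1(x_1),\dots,h_r(x_r))$ with $h_j\in\mathcal H_j$. A list of tuples is correct only if it contains the whole true tuple.

A class *contains a $k$-cube of dimension $d$* if there are points $x_1,\dots,x_d$ and $k$-element label sets $\Lambda_1,\dots,\Lambda_d$ with

$$\Lambda_1\times\dots\times\Lambda_d\subseteq\{(h(x_1),\dots,h(x_d)):h\in\mathcal H\}.$$

We do not require the points to be distinct, although this is forced when $k\ge2$.

We use the finite Ramsey theorem (Ramsey, 1930) in its standard form. For positive integers $c$ and $d\le t$, there is a number $R(d,t,c)$ with the following property. If the $d$-subsets of a set of at least $R(d,t,c)$ elements are colored with $c$ colors, then some $t$-subset is monochromatic, meaning that all its $d$-subsets have the same color.

## 3 The Spectrum at Every Sample Size

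**Theorem 1 (List spectrum).** *Let $\mathcal H_1,\dots,\mathcal H_r$ have finite list numbers $k_j=K(\mathcal H_j)$. Put $M=\prod_jk_j$ and $\mathcal P=\bigotimes_j\mathcal H_j$. For all integers $n\ge0$ and $0\le L\le M$,*

$$\mathfrak R_L(n;\mathcal P)\ge1-\frac LM,\tag{3}$$

$$\mathfrak R_L(n;\mathcal P)\le1-\frac LM+\frac LM\sum_{j=1}^r\mathfrak R_{k_j}(n;\mathcal H_j).\tag{4}$$

*If $L\ge M$, then $\mathfrak R_L(n;\mathcal P)\le\sum_j\mathfrak R_{k_j}(n;\mathcal H_j)$. Hence, for each integer $L\ge0$,*

$$\lim_{n\to\infty}\mathfrak R_L(n;\mathcal P)=\Big(1-\frac LM\Big)_+.\tag{5}$$

This contains Theorem 1 of Dewasurendra (2026). The upper bounds and the limit are the same, and (3) implies (1) because the $j$-th factor in (1) lies between $0$ and $1/k_j$.

The limit (5) vanishes exactly when $L\ge M$, which recovers the answer to the direct-sum question.

**Corollary 2 (List number).** *Under the same hypotheses, $K(\bigotimes_j\mathcal H_j)=\prod_jK(\mathcal H_j)$.*

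## 4 Proof of the spectrum theorem

There are three steps. Forbidden words give a rule for deleting one of $k$ labels. This rule forces full cubes at the critical list size. The cubes of the factors then combine into a cube of the product.

### 4.1 Elimination from forbidden words

**Lemma 3 (Elimination).** *For all $k\ge2$, $d\ge1$, and $\varepsilon\in(0,1)$, there is an $m$ with the following property. Let $F\subseteq[k]^m$, and suppose that no projection of $F$ onto $d$ coordinates is all of $[k]^d$. Then there is a rule that, for each $i\in[m]$, reads $a_1,\dots,a_{i-1}$ and names a letter $e_i\in[k]$, such that every $a\in F$ has $e_i=a_i$ for at most $\varepsilon m$ indices $i$.*

*Proof.* Call $e_i=a_i$ a mistake. Choose integers $t\ge2d/\varepsilon$, $R=R(d,t,k^d)$, and $m\ge2R/\varepsilon$.

Color each set $\{i_1<\dots<i_d\}\subseteq[m]$ by a word $w\in[k]^d$ that differs from $(a_{i_1},\dots,a_{i_d})$ for every $a\in F$. By Ramsey's theorem, we can remove monochromatic $t$-sets, called blocks, one at a time until fewer than $R$ indices remain.

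Within a block of color $w$, read in increasing order, name $w_1$ until the first mistake in that block, then $w_2$ until the second, and so on. In all cases not covered by this instruction, name $1$. If $a$ causes $d$ mistakes in a block, then it spells $w$ at those indices, so $a\notin F$. Each $a\in F$ therefore causes at most $dm/t+R\le\varepsilon m$ mistakes. □

### 4.2 Full cubes at the critical list size

**Lemma 4 (Critical cubes).** *If $K(\mathcal H)=k<\infty$, then $\mathcal H$ contains a $k$-cube of every dimension.*

*Proof.* For $k=1$, any single hypothesis gives the cubes. Let $k\ge2$, and suppose there is no $k$-cube of dimension $d$. Fix $\varepsilon\in(0,1)$, take $m$ from Lemma 3, and fix one rule for each family $F$ to which that lemma applies. Then choose $n$ and a $k$-list learner $A$ whose worst-case error with $n$ examples is at most $\varepsilon/m$. Minimality of $k$ gives $|\mathcal Y|\ge k$, so we may pad its lists to size exactly $k$.

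We build a $(k-1)$-list learner that uses $n+m-1$ examples.

1. Run $A$ on the first $n$ examples to obtain lists $\Lambda(x)=\{\lambda_1(x),\dots,\lambda_k(x)\}$.
2. Insert the test point among the other $m-1$ sample points at a uniformly random position $I\in[m]$. Call the resulting sequence $x_1,\dots,x_m$, and put
$$F=\{a\in[k]^m:\text{ some }g\in\mathcal H\text{ has }g(x_i)=\lambda_{a_i}(x_i)\text{ for all }i\}.$$
A full projection of $F$ onto $d$ coordinates would give a $k$-cube of dimension $d$, so Lemma 3 applies to $F$.
3. Write the observed labels at positions $i<I$ as $\lambda_{a_i}(x_i)$, taking $a_i=1$ if the label is outside its list. Obtain $e_I$ from the rule for $F$, and output $\Lambda(x_I)$ with its $e_I$-th label deleted.

Fix a marginal $D$ and a target $h$. Given $\Lambda$ and $I$, the sequence $x_1,\dots,x_m$ has law $D^m$. Hence $\Lambda$, $I$, and this sequence are independent.

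By a union bound, $h(x_i)\in\Lambda(x_i)$ for all $i$, except with probability at most $\varepsilon$. Condition on any $\Lambda,x_1,\dots,x_m$ for which this holds. The true labels then define a word $a\in F$, and our learner errs only if $e_I=a_I$. Since $I$ is still uniform, this has probability at most $\varepsilon$.

Thus $\mathfrak R_{k-1}(n+m-1;\mathcal H)\le2\varepsilon$. As $\varepsilon$ is arbitrary and the risk is nonincreasing, the $(k-1)$-list risk tends to zero. This contradicts $K(\mathcal H)=k$. □

### 4.3 Multiplying the cubes

*Proof of Theorem 1.* Fix $d\ge2$. By Lemma 4, each $\mathcal H_j$ contains a $k_j$-cube with points $x_{j,1},\dots,x_{j,d}$ and label sets $\Lambda_{j,1},\dots,\Lambda_{j,d}$. The factor hypotheses can be chosen separately, so

$$x_i=(x_{1,i},\dots,x_{r,i}),\qquad\Lambda_i=\Lambda_{1,i}\times\dots\times\Lambda_{r,i}$$

define an $M$-cube of dimension $d$ in $\mathcal P$.

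Draw independent uniform labels $y_i\in\Lambda_i$, and take a target in $\mathcal P$ that realizes them. Generate each training and test point as $x_i$ for an independent uniform index $i\in[d]$. With probability $(1-1/d)^n$, the test index differs from all training indices. In that case, given the indices, the training labels, and the learner's randomness, the test label is uniform on $M$ values. A list of at most $L$ labels misses it with probability at least $1-L/M$. The worst target is at least as hard as a random one, so

$$\mathfrak R_L(n;\mathcal P)\ge\Big(1-\frac1d\Big)^n\Big(1-\frac LM\Big).$$

Letting $d\to\infty$ gives (3).

The upper bound uses the same subsampling as Dewasurendra (2026). Under any marginal on the product domain, the $j$-th coordinates of the examples form an i.i.d. realizable sample for $\mathcal H_j$. Run on it a $k_j$-list learner with error at most $\mathfrak R_{k_j}(n;\mathcal H_j)+\eta$. The product of these lists has at most $M$ tuples, and it misses the true tuple with probability $p\le\sum_j\mathfrak R_{k_j}(n;\mathcal H_j)+r\eta$.

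Place the tuples in $M$ slots, at most one per slot, and keep a uniformly random set of $L$ slots. The error is $1-(L/M)(1-p)$, which gives (4) as $\eta\to0$. For $L\ge M$, use the learner for $L=M$. Since each $\mathfrak R_{k_j}(n;\mathcal H_j)$ tends to zero, (5) follows. □

## 5 Related work and discussion

**Direct sums.** The spectrum theorem is due to Dewasurendra (2026), whose proof is the only earlier one we know. That proof also uses the event that the test point is unseen. Products of shattered configurations appear in Hanneke et al. (2024a), and the calculation for (3) is the classical no-free-lunch argument.

A reader who takes the list-DS characterization for granted can skip Sections 4.1 and 4.2. For each $j$ and $d$, it provides a finite nonempty set $F_j$ of realizable labelings of $d$ points in which every nonempty coordinate line has at least $k_j$ members. In Section 4.3, draw the labels uniformly from $\prod_jF_j$. Given the labels at all other indices, the test label is uniform on a product of lines, which has at least $M$ elements. So posterior order statistics are unnecessary on that route too.

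**List learnability.** The characterization of Charikar & Pabbaraju (2023) builds on Brukhim et al. (2022). Brukhim et al. (2023) reprove it by boosting. Pabbaraju (2026) obtains optimal rates by combining the polynomial method of Hanneke et al. (2026b) with one-inclusion orientations and compactness.

Our $k$-cubes are the witnesses for the $(k-1)$-Natarajan dimension. The closest antecedent of Lemma 4 is Proposition 7.3 in the arXiv version of Charikar & Pabbaraju (2023), which uses one-inclusion graphs to shrink a known list when that dimension is finite. The plan of first confining the labels to a list and then shrinking it comes from that work and from Brukhim et al. (2022). Our observation is that here the hypothesis supplies the first stage, while the second has to remove only one label.

**Elimination rules.** We do not claim the statement of Lemma 3 as new. A quantitative form follows from Section 3 of Gao et al. (2023), who extend a counting argument of Alon et al. (2021). Hanneke et al. (2026a) turn a related transductive rule into a PAC learner for problems with several correct answers. Our proof adapts a familiar idea from model theory, that formulas of finite VC dimension alternate boundedly often along indiscernible sequences (see Simon, 2015). Forbidden patterns are also used for learning by Bousquet et al. (2021). Placing the test point at a random position is the standard online-to-batch conversion.

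**Limitations.** Lemma 4 needs a finite list number and does not reprove the list-DS characterization. Indeed, Brukhim et al. (2022) construct an unlearnable class with no $2$-cube of dimension two. Ramsey's theorem makes $m$ very large, but $m$ occurs only inside a proof by contradiction and affects no bound in Theorem 1. We do not revisit the separate fixed-marginal, agnostic, and uniform-convergence results of Dewasurendra (2026).

## 6 Conclusion

A class with finite list number $k$ contains arbitrarily many points at which $k$ labels can be chosen freely. If it did not, a forbidden word would shorten its lists. Free choices multiply across tasks, and this accounts for both the threshold $M$ and the error $1-L/M$ below it.

## Reproducibility statement

Section 2 gives the definitions and states the one cited theorem that the proof uses. Section 4 contains the complete proof. Appendix A is an optional substitute for the Ramsey step. No computation is involved.

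## A Elimination without Ramsey's theorem

For readers who prefer a proof with no citation at all, we include the counting argument of Alon et al. (2021) and Gao et al. (2023), in the form needed for Lemma 3.

Say that $V\subseteq F$ shatters $T\subseteq[m]$ if its projection onto $T$ is $[k]^T$, and let $s(V)$ count the shattered sets. Every shattered set has fewer than $d$ elements, so $1\le s(V)\le(m+1)^d$ for nonempty $V$. Also $s(\emptyset)=0$.

Fix $i$ and put $V_b=\{v\in V:v_i=b\}$. No $V_b$ shatters a set containing $i$. If some $V_b$ shatters $T$, then so does $V$. If all $k$ of them do, then $V$ shatters $T\cup\{i\}$ as well. Since $k\le2(k-1)$, summing over $T\not\ni i$ gives

$$\sum_{b=1}^k s(V_b)\le(k-1)\,s(V).$$

At index $i$, let $V$ consist of the words of $F$ that begin with $a_1,\dots,a_{i-1}$, and name a letter $b$ minimizing $s(V_b)$. For $a\in F$, the count $s(V)$ stays at least one and never increases. Each mistake multiplies it by at most $1-1/k$. There are therefore at most $kd\ln(m+1)$ mistakes, which is below $\varepsilon m$ for large $m$. □
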